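# Locating the Center of Incomplete Data: Stability and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A record with at most $\Delta$ missing entries is an axis-parallel flat of dimension at most $\Delta$. The center of the smallest ball meeting all the records supplies values for the missing entries. The radius $R^*$ of this ball is easy to approximate, and we ask whether the center is. We give three results for axis-parallel flats in $\mathbb R^d$, where $d$ is part of the input.

1) Small $\Delta$: If a ball of squared radius $(1+\epsilon)(R^*)^2$, $\epsilon\le1$, meets every flat, its center is within squared distance $12(R^*)^2\sum_{k=0}^{\Delta}\epsilon^{1/2^k}$ of an optimal center. This is tight up to the factor 12. It allows the center to be approximated in polynomial time when $\Delta$ is logarithmic.

2) General $\Delta$: A point within $\sqrt{4\Delta+1}\,R^*$ of an optimal center can be read off the data. Finding one within $\sqrt\Delta R^*/6$ is polynomial-time equivalent to exactly comparing the optima of two convex quadratically constrained programs over a box, even with linear constraints given by arithmetic circuits. In particular, it is PosSLP-hard.

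3) Exact radius: Deciding whether $R^*\le r$ is equivalent to the feasibility problem for such programs, even if all observed entries are $\pm1$. With rational entries it is PosSLP-hard already for $\Delta=1$, although it is in P for $\Delta=0$.

## 1 Introduction

Data tables usually have blanks. Gao, Langberg and Schulman [10] proposed to treat them geometrically. The possible completions of a record form an axis-parallel affine subspace, or *flat*, and a group of similar records is summarized by the smallest ball that meets all of their flats.

This ball carries two kinds of information. Its radius measures how similar the records can be made. Its center $c$ says how to make them so: projecting $c$ to a flat fills a blank in column $j$ with $c_j$. Anyone who wants to complete the table needs the center.

The known algorithms have guarantees for the radius. For complete data the distinction is harmless. By a lemma of Goel, Indyk and Varadarajan [11], an enclosing ball of radius $R$ has its center within $\sqrt{R^2-(R^*)^2}$ of the optimal one. Lee and Schulman [14, Lemma 3.3] found that this fails for flats. In their example the squared radius has relative error $\epsilon$ while the center is off by $\epsilon^{1/2^{\Delta+1}}R^*$. They used the example to explain why their algorithms slow down as $\Delta$ grows.

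The example raises a more basic question: can the center be approximated efficiently at all? We determine the worst possible instability, which yields an algorithm for small $\Delta$. We then show that for large $\Delta$ the instability can magnify the outcome of an exact computation, so that even a rough location of the center reveals it.

### 1.1 Related Work

Gao et al. [10] gave core sets and a convex programming algorithm for the minimum intersecting ball. Lee and Schulman [14] gave approximation schemes for axis-parallel flats that are linear in the size of the table. Zheng and Tan [18] treat more general convex objects. For $k$-means with missing entries there are approximation schemes [8, 6] and coresets [5]. All these guarantees concern the objective value.

Wang and Pang [17] bounded the distance to the solution set of convex quadratic inequalities in terms of the violation, with exponent $2^{-s}$, where $s$ is a degree of singularity. Sturm [15] did the same for linear matrix inequalities. The constants in these bounds depend on the system. Ours is absolute, which is what an algorithm needs.

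For points, the ball can be computed exactly in polynomial time by convex quadratic programming [13]. The standard benchmark for exact numerical problems is PosSLP [2], which asks whether an integer given by an arithmetic circuit is positive. It is not known to be in NP, and the sum-of-square-roots problem reduces to it. Etessami and Yannakakis [9] used it to distinguish almost satisfying the conditions of a Nash equilibrium from being near one, and our question is in that spirit. Tarasov and Vyalyi [16] proved that semidefinite feasibility is PosSLP-hard, and Bodirsky, Loho and Skomra [4] reduced stochastic games to it. Both reductions use linear constraints and semidefinite duality, neither of which is directly available with flats.

### 1.2 Our Results

Table 1 summarizes our results, all of which concern one cluster of axis-parallel flats. The hardness results are relative to PosSLP and to exact convex programming. We do not claim NP-hardness.

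**1) A tight stability theorem and an algorithm.** In Section 3 we extend the lemma of [11] to every $\Delta$. The bound does not depend on the number of flats, the ambient dimension or the entries. It shows that the exponent in the example of [14] is the worst possible.

**2) Completeness for general $\Delta$.** In Section 4 we show that tables of $+1$, $-1$ and blanks can simulate any convex quadratic constraints over a box. In Section 5 we use this to characterize the complexity of locating the center. Unless PosSLP is in P, the initial center used in [14] already has the best worst-case distance guarantee available in polynomial time, up to a constant factor.

**3) One blank per record.** In Section 6 we show that exact comparison of the radius with a given integer is PosSLP-hard for axis-parallel lines.

| Task | $\Delta=0$ | $1\le\Delta=O(\log \text{size})$ | general $\Delta$ |
|---|---|---|---|
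| approximate the radius | P | P [10, 14] | P [10, 14] |
| approximate the center | P [13] | **P** | **equivalent to COMPARISON** |
| decide $R^*\le r$ | P [13] | **PosSLP-hard** | **equivalent to FEASIBILITY** |

Table 1: Complexity for rational input, with new results in bold. FEASIBILITY and COMPARISON are defined in Section 2, and both are PosSLP-hard.

## 2 Preliminaries

An axis-parallel flat $l\subseteq\mathbb R^d$ fixes values $l_j$ on a set $S(l)$ of coordinates, so
$$\operatorname{dist}(c,l)^2=\sum_{j\in S(l)}(c_j-l_j)^2.$$
For a finite family $\mathcal L$, let $\Delta$ be the largest dimension of a flat and let $R(c)=\max_{l\in\mathcal L}\operatorname{dist}(c,l)$. Let $R^*$ be the minimum of $R$ and $C^*$ the set of minimizers. We write $|\cdot|$ for the Euclidean norm.

We assume that every coordinate is fixed by some flat, so $C^*$ is nonempty, compact and convex. The bounding box of the observed entries contains an optimal center, and its sides have length at most $2R^*$. Consequently any point of this box that lies on one of the flats is within $\sqrt{4\Delta+1}\,R^*$ of $C^*$ [14, Section 3].

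A *circuit number* is given by a circuit that starts from 1 and has gates $(t\pm t')/2$ and $tt'$. It is a dyadic rational in $[-1,1]$ with at most exponentially many bits. An integer given by a $\{+,-,\times\}$-circuit can be written as a ratio of circuit numbers with positive denominator, by tracking numerators and denominators as in [2, 16] and halving both at each addition. Thus any list of such integers can be turned into circuit numbers by a common positive scaling. A number is *tiny* if it equals $2^{-e}$ for a positive integer $e$ with polynomially many bits. By repeated squaring, tiny numbers are circuit numbers.

A *program* $P$ has variables $x\in[-1,1]^N$ and constraints of two kinds:
$$a\cdot x\le b\quad(a_j,\ b\text{ circuit numbers}),\qquad\qquad x_j^2\le x_k .$$
Its value $\operatorname{val}(P)$ is the minimum of $x_1$. Every rational convex quadratic inequality over a box can be put in this form. One writes its quadratic part as a nonnegative combination of squares of linear forms, and introduces scaled variables for the forms and for upper bounds on their squares. We consider two problems.

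- FEASIBILITY: Does a given program have a solution?
- COMPARISON: Given feasible programs $P$ and $P'$, is $\operatorname{val}(P)\le\operatorname{val}(P')$?

Both include the comparison of two circuit numbers, and hence PosSLP.

Call a number an *$(N,\tau)$-value* if it is the attained minimum of a coordinate over a subset of $\mathbb R^N$ defined by weak quadratic inequalities with $\tau$-bit integer coefficients. By quantifier elimination [3, Chapter 14], it is a root of a nonzero integer polynomial of degree $2^{O(N)}$ and bit size $\tau2^{O(N)}$. Root separation [3, Chapter 10], applied to a product of two such polynomials, gives the following.

**Fact 2.1.** *Distinct $(N,\tau)$-values differ by at least $2^{-\tau2^{O(N)}}$.*

For us $N$ is polynomial and $\tau$ is at most exponential, so a tiny number below this gap can be computed in advance. A similar choice of scale is made in [4].

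**Lemma 2.2.** *Let $f$ be a maximum of quadratics whose coefficients are integers or circuit numbers. Suppose that $\{f\le1\}$ is bounded and that $f(x)\le0$ implies $|x_1|\le1$. Given a tiny $\delta$, one can compute a tiny $\zeta$ with the following property. If $f(x)\le\zeta$, then $\{f\le0\}$ is nonempty and $x_1\ge\min\{y_1:f(y)\le0\}-\delta$.*

The proof appears in Appendix A. All constructions in this paper's lemmas and reductions take deterministic polynomial time.

## 3 Stability and an algorithm for the center

Let $c$ be a nearly optimal center, and let $p$ be the optimal center closest to it. The argument for points still controls $c-p$ on the coordinates fixed by one particular flat, which leaves up to $\Delta$ coordinates uncontrolled.

Sort the coordinates of $c-p$ by magnitude. If one of them were much larger than the square root of the norm of the smaller ones, we could move $p$ towards $c$ in the large coordinates alone. A flat that fixes one of those coordinates would gain enough from curvature to pay for ignoring the small ones. The other flats would be unaffected. This would give a closer optimal center. Hence each blank costs at most one square root.

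**Theorem 3.1.** *If all flats are axis-parallel of dimension at most $\Delta$, $0\le\epsilon\le1$, and $R(c)^2\le(1+\epsilon)(R^*)^2$, then*
$$\operatorname{dist}(c,C^*)^2\le12\,(R^*)^2\sum_{k=0}^{\Delta}\epsilon^{1/2^k}.$$
*For every $\Delta$ and $\epsilon$, there are an instance with $R^*=1$ and such a point $c$ for which $\operatorname{dist}(c,C^*)^2$ equals the sum.*

The proof appears in Appendix B. The matching instance is a variant of the one in [14].

No such theorem holds for general flats. The lines $\{(t,0,1)\}$ and $\{(t,\alpha t,-1)\}$, with $\alpha\ne0$, have $R^*=1$ and $C^*=\{0\}$. Yet $R((T,0,0))^2\le1+\alpha^2T^2$, so nearly optimal centers are arbitrarily far away when $\alpha$ is small.

The ellipsoid method depends only logarithmically on the accuracy, so Theorem 3.1 gives an algorithm.

**Theorem 3.2.** *If all flats are axis-parallel with rational entries, a point within $2^{-k}R^*$ of $C^*$ can be found in time polynomial in the input size, $k$ and $2^\Delta$.*

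The proof appears in Appendix C.

## 4 Radius Hardness

We now let $\Delta$ grow, and begin with the exact radius.

**Theorem 4.1.** *Deciding whether $R^*\le r$ for rational axis-parallel flats and rational $r$ is polynomial-time many-one equivalent to* FEASIBILITY. *This remains true when all observed entries are $\pm1$ and $r$ is an integer.*

The difficulty is that the constraint $\operatorname{dist}(c,l)^2\le r^2$ has no cross terms and is curved in every variable that it mentions. Even $x\le y$ cannot be written this way. Call a quadratic *round* if it has the form
$$\sum_{j\in S}(a_jx_j^2+b_jx_j)+e,\qquad a_j\ge1,$$
with integer coefficients written in unary. A *round function* is a maximum of round quadratics, with every variable occurring in at least one of them. Its sublevel sets are compact.

Suppose that some constraints already force a block $z$ of variables to be a unit vector. We can then add multiples of $|z|^2-1$ to later constraints without changing their meaning, and this supplies whatever curvature in $z$ is needed. We therefore do arithmetic on unit vectors, encoding a number $t$ as
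$$z(t)=\Big(\frac{1-t^2}{1+t^2},\ \frac{2t}{1+t^2}\Big).$$

A *spherical circuit* is a sequence of blocks $z_1,\dots,z_N$ of at most four variables each, with equations $D_kz_k=q_k$. Here $D_k$ is an affine function of earlier blocks, and $q_k$ is a vector of quadratics in earlier blocks. Each has $O(1)$ terms, with integer coefficients of size $O(1)$. We require $|q_k|=D_k\in[1,32]$ at the values of the earlier blocks. The equations then have a unique solution, and all its blocks are unit vectors.

**Lemma 4.2.** *Given a list of circuit numbers, one can construct a spherical circuit that has a block of value $z(t)$ for each $t$ in the list.*

The proof appears in Appendix D. We enforce each equation $D_kz_k=q_k$ by a pair of balls that touch in a single point. This makes circuit numbers available as coefficients.

We then shrink the variables of the program until the unwanted curvature is negligible, an idea familiar from $\exists\mathbb R$-hardness proofs such as [1]. Here the curvature of $x_j^2\le x_k$ has to survive, so we keep each variable at two different scales.

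**Lemma 4.3.** *Given a program $P$ and a tiny $\delta$, one can compute a tiny $\omega_0$ such that the following holds. For any tiny $\omega\le\omega_0$, one can construct a round function $F$, with a distinguished variable $u_1$, for which $\{F\le0\}$ is nonempty if and only if $P$ is feasible. In that case $|u_1|\le1$ on this set, and*
$$\omega^2(\operatorname{val}(P)-\delta)\le\min\{u_1:F\le0\}\le\omega^2\operatorname{val}(P).$$

The proof appears in Appendix E. The last step uses symmetry to turn integer coefficients into repeated columns.

**Lemma 4.4.** *Given a round function $F$ and a unary integer $W$ above a polynomial threshold, one can construct axis-parallel flats with observed entries $\pm1$ such that $(R^*)^2=W+\min F$.*

The proof appears in Appendix F. Lemmas 4.3 and 4.4, with $W=r^2$, reduce FEASIBILITY to the radius problem. Conversely, $R^*\le r$ is a system of convex quadratic inequalities over the bounding box. This proves Theorem 4.1.

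## 5 Center Hardness

The two cases in Theorem 4.1 may have radii that differ by a doubly exponentially small amount. The instability of Section 3 works at exactly this scale. We attach one unstable instance to each of two families and let them pull a set of shared coordinates in opposite directions. The family with the larger radius, however slightly larger, determines all the shared coordinates.

**Theorem 5.1.** *The following problems are equivalent under polynomial-time Turing reductions.*

1. COMPARISON.
2. *Given rational axis-parallel flats and $k$ in unary, find a point within $2^{-k}R^*$ of $C^*$.*
3. *Given axis-parallel flats with $\Delta\ge1$ and integer entries of absolute value at most $2d$, find a point within $\sqrt\Delta R^*/6$ of $C^*$.*

The proof appears in Appendix G. It follows that $2^\Delta$ cannot be replaced by a polynomial in $\Delta$ in Theorem 3.2 unless PosSLP is in P.

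Lee and Schulman remark that an initial center within $O(R^*)$ of an optimal one would remove the dependence on $\Delta$ from their second algorithm. By Theorems 3.2 and 5.1, finding such a center in polynomial time would put COMPARISON in P. This does not exclude other ways of speeding up the approximation of the radius.

## 6 Exact radius of axis-parallel lines

The construction of Section 4 fixes one block at a time, and its early constraints must ignore all later variables. This requires many blanks. With only one blank per record, the whole computation has to be fixed at once.

We combine the equations of a spherical circuit into a single positive definite quadratic centered at its solution, much as a stress certifies the rigidity of a framework [7]. The coefficients of this combination have exponentially many bits. However, rounding them still gives a quadratic that vanishes *exactly* at the solution. After the standard lifting $Y=xx^{\mathsf T}$, each rounding error involves a single square, and a single missing square is what a line provides.

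**Theorem 6.1.** *Given axis-parallel lines in $\mathbb R^d$ with rational entries and an integer $r$, all in binary, deciding whether $R^*\le r$ is PosSLP-hard.*

The proof appears in Appendix H.

## 7 Conclusions and Future Work

For one cluster of axis-parallel flats, approximating the center and approximating the radius are different problems. Each additional blank can double the number of bits of the radius needed to locate the center. With logarithmically many blanks this cost is affordable. With no bound on the blanks, improving the trivial guarantee by a sufficiently large constant factor is as hard as exact convex quadratically constrained programming over a box.

Our lower bound concerns polynomial dependence on $\Delta$, so a running time of $2^{o(\Delta)}$ times a polynomial remains possible. For lines we have proved hardness but no matching upper bound, and our reduction uses large entries. It would also be useful to find conditions on the pattern of blanks that give a better exponent in Theorem 3.1.

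## References

[1] M. Abrahamsen, T. Miltzow, N. Seiferth. Framework for ∃R-completeness of two-dimensional packing problems. FOCS 2020.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. SIAM J. Comput. 38, 2009.

[3] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[4] M. Bodirsky, G. Loho, M. Skomra. Reducing stochastic games to semidefinite programming. arXiv:2411.09646.

[5] V. Braverman, S. H.-C. Jiang, R. Krauthgamer, X. Wu. Coresets for clustering with missing values. NeurIPS 2021.

[6] K. Cho, E. Oh. Linear-time approximation scheme for k-means clustering of affine subspaces. arXiv:2106.14176.

[7] R. Connelly. Rigidity and energy. Invent. Math. 66, 1982.

[8] E. Eiben, F. V. Fomin, P. A. Golovach, W. Lochet, F. Panolan, K. Simonov. EPTAS for k-means clustering of affine subspaces. SODA 2021.

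[9] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. 39, 2010.

[10] J. Gao, M. Langberg, L. J. Schulman. Analysis of incomplete data and an intrinsic-dimension Helly theorem. Discrete Comput. Geom. 40, 2008.

[11] A. Goel, P. Indyk, K. Varadarajan. Reductions among high dimensional proximity problems. SODA 2001.

[12] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20, 1980.

[14] E. Lee, L. J. Schulman. Clustering affine subspaces: hardness and algorithms. SODA 2013.

[15] J. F. Sturm. Error bounds for linear matrix inequalities. SIAM J. Optim. 10, 2000.

[16] S. P. Tarasov, M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. Discrete Appl. Math. 156, 2008.

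[17] T. Wang, J.-S. Pang. Global error bounds for convex quadratic inequality systems. Optimization 31, 1994.

[18] J. Zheng, T.-S. Tan. Approximation algorithms for smallest intersecting balls. arXiv:2406.11369.

# Appendix

## A Proof of Lemma 2.2

*Proof.* Choose $\tau$ large enough to write, after clearing denominators, the inequalities $f\le t$ and $x_1-r\le t$ for any multiple $r$ of $\delta$ in $[-2,1]$. Take a tiny $\zeta$ strictly below the gap of Fact 2.1 for the variables $(x,t)$.

Suppose $f(x)\le\zeta$. Then $\min f$ is attained, is a value, and is at most $\zeta$. Since 0 is also a value, $\min f\le0$.

Let $v=\min\{y_1:f(y)\le0\}$, and let $r$ be the multiple of $\delta$ in $[v-\delta,v)$. If $x_1\le r$, the same argument applied to $\max(f,x_1-r)$ gives a point $y$ with $f(y)\le0$ and $y_1\le r<v$. This is impossible, so $x_1>r\ge v-\delta$. ∎

## B Proof of Theorem 3.1

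*Proof.* The case $R^*=0$ is trivial, so scale to $R^*=1$. Let $f_l(x)=\operatorname{dist}(x,l)^2-1$. Let $p$ be the point of $C^*$ closest to $c$, and let $h=c-p$. Order the coordinates so that $|h_1|\ge\dots\ge|h_d|$, and put $T_k=\sum_{j>k}h_j^2$. We must bound $T_0$.

**Claim B.1.** $T_\Delta\le\epsilon$.

Some flat has $f_l(p)=0$ and $\nabla f_l(p)\cdot h\ge0$, since otherwise a short step from $p$ along $h$ would make every $f_l$ negative. This flat omits at most $\Delta$ coordinates, so
$$\epsilon\ge f_l(c)\ge\sum_{j\in S(l)}h_j^2\ge T_\Delta.$$

**Claim B.2.** $h_k^2\le\epsilon+2\sqrt{T_k}$ *for every $k\ge1$.*

Let $\beta=\epsilon+2\sqrt{T_k}$, and suppose that $h_k^2>\beta$. Write $h=g+e$, where $g=(h_1,\dots,h_k,0,\dots,0)$. Each $f_l$ is a sum of functions of single coordinates, and $|\nabla f_l(p)|\le2$. Hence
$$f_l(c)-f_l(p+g)=f_l(p+e)-f_l(p)\ge\nabla f_l(p)\cdot e\ge-2\sqrt{T_k},$$
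so $f_l(p+g)\le\beta$. If $l$ fixes one of the first $k$ coordinates, then for small $\theta>0$,
$$f_l(p+\theta g)\le(1-\theta)f_l(p)+\theta\beta-\theta(1-\theta)h_k^2\le0.$$
For every other flat, $f_l(p+\theta g)=f_l(p)\le0$. Thus $p+\theta g$ is an optimal center closer to $c$, a contradiction. This proves the claim.

Every coordinate is fixed by some flat, so we also have $h_k^2\le(R(c)+R(p))^2<6$.

Put $e_k=\epsilon^{1/2^k}$. We show by induction that $T_{\Delta-k}\le12(e_0+\dots+e_k)$ for $0\le k\le\Delta$. Claim B.1 is the base case. For the step it suffices to show $h_{\Delta-k}^2\le12e_{k+1}$.

- If $e_{k+1}\ge1/2$, this follows from $h_{\Delta-k}^2<6$.
- Otherwise $e_k<1/4$, so $e_0+\dots+e_k\le\frac43e_k$ and $T_{\Delta-k}\le16e_k$. Claim B.2 gives $h_{\Delta-k}^2\le\epsilon+8e_{k+1}\le9e_{k+1}$.

For tightness, use coordinates $y_0,\dots,y_{\Delta+1}$ and the $\Delta$-flats
$$\{y_0=\pm1,\ y_1=0\},\qquad\{y_k=1,\ y_{k+1}=0\}\quad(1\le k\le\Delta).$$
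Radius at most 1 forces $y_0=y_1=0$, and then $y_2=0$, and so on. Thus $R^*=1$ and $C^*=\{0\}$. Take $c_0=0$ and $c_k=e_k$ for $k\ge1$. The first two flats are at squared distance $1+\epsilon$ from $c$. The others are at squared distance $(1-e_k)^2+e_k\le1$. Finally, $|c|^2=e_0+\dots+e_\Delta$. ∎

## C Proof of Theorem 3.2

*Proof.* Let $\rho\le R^*$ be half the longest side of the bounding box. If $\rho=0$, the box is a single optimal point. Otherwise put
$$\epsilon=\Big(\frac{4^{-k}}{12(\Delta+1)}\Big)^{2^\Delta}.$$
The convex function $R^2$ and a subgradient can be evaluated exactly at rational points. The ellipsoid method [12] therefore minimizes it over the box, to additive error $\epsilon\rho^2$, in time polynomial in the input size and $\log(1/\epsilon)$. By Theorem 3.1, the squared distance from the output to $C^*$ is at most $12(\Delta+1)\epsilon^{1/2^\Delta}(R^*)^2=4^{-k}(R^*)^2$. ∎

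## D Proof of Lemma 4.2

*Proof.* The first block is $z(1)=(0,1)$, with $D=1$. Consider a gate $g\in\{(t\pm t')/2,\ tt'\}$ whose inputs have blocks $z=z(t)$ and $z'=z(t')$. First add the block $z\otimes z'$, with $D=1$.

For $a=0,1,2$, the number $2t^a/(1+t^2)$ is an integer affine function of $z$. Therefore
$$\frac{4\,t^a(t')^b}{(1+t^2)(1+t'^2)}\qquad(0\le a,b\le2)$$
is an integer affine function of $z$, $z'$ and $z\otimes z'$. Put $\kappa=16/((1+t^2)(1+t'^2))\in[4,16]$. Then
$$q=\kappa\,(1-g^2,\ 2g)\qquad\text{and}\qquad D=\kappa\,(1+g^2)$$
are integer affine functions of the same blocks. They satisfy $|q|=D\in[4,32]$ and $q/D=z(g)$, so they define the next block. ∎

## E Proof of Lemma 4.3

*Proof.* We build a system of round inequalities, and let $F$ be the maximum of their left sides.

Call a block *pinned* if it equals the same unit vector in every solution of the inequalities written so far. A new inequality may contain any integer quadratic in pinned variables that has no cross terms. Indeed, adding a large enough integer multiple of $|z|^2-1$ for each pinned block $z$ involved makes it round in those variables and leaves the solution set unchanged. All coefficients below remain polynomially bounded.

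**Claim E.1.** *All blocks of a spherical circuit can be pinned to their values by a feasible system.*

Suppose first that $q\in\mathbb R^k$, with $k\le16$, and $(D-1)^2$ are given by integer quadratics without cross terms in pinned variables, and that $|q|=D\in[1,32]$. Introduce $z,y\in\mathbb R^k$ and put
$$A=|z|^2-1,\qquad B=|y|^2-(D-1)^2,\qquad e=z+y-q.$$
Add the inequalities
$$A\le0,\qquad B\le0,\qquad A+B\pm300\,e_j\le0\quad(1\le j\le k).$$
They hold at $z=q/D$, $y=q-z$.

In any solution, $\alpha=1-|z|$ and $\beta=D-1-|y|$ are nonnegative, and $|e|\ge\alpha+\beta$ by the triangle inequality. So
$$300\|e\|_\infty\le-A-B\le2D(\alpha+\beta)\le64|e|\le256\|e\|_\infty.$$
Hence $e=0$ and $\alpha=\beta=0$. Equality in the triangle inequality gives $z=q/D$, so $z$ is pinned.

To remove a cross term, let $a$ and $b$ be coordinates of pinned blocks $z$ and $z'$ of the circuit, possibly the same block. Form the vector consisting of $a+b$, $a-b$, two copies of each coordinate of $z$ other than $a$, and two copies of each coordinate of $z'$ other than $b$. It has at most 14 entries and has norm 2. The construction above, with $D=2$, pins its half $w$, and then $ab=w_1^2-w_2^2$.

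Now process the blocks of the circuit in order. For each one, first remove the cross terms of the quadratics $q_k$ and $(D_k-1)^2$, and then pin $z_k$. This proves the claim.

**Claim E.2.** *Let $a_1,\dots,a_k,b$ be pinned coordinates and let $x\in\mathbb R^k$ be other variables. Then the constraint $|x|^2+a\cdot x+b\le0$ can be expressed exactly, using new variables.*

Introduce $X\in\mathbb R^k$, put $e=X-a-x$, and add
$$|x|^2+|X|^2-|a|^2+2b\pm(4k+2)e_j\le0\qquad(1\le j\le k).$$
The largest of the left sides equals
$$2\big(|x|^2+a\cdot x+b\big)+\Big[\,2(a+x)\cdot e+|e|^2+(4k+2)\|e\|_\infty\Big].$$
If the constraint holds, take $e=0$. Conversely, the added inequalities imply $|x|^2\le k+2$, so $\|a+x\|_1\le2k+1$. The bracket is then nonnegative, and the constraint follows. This proves the claim.

We now encode $P$, counting $\pm x_j\le1$ among its linear constraints. Let $\zeta$ be given by Lemma 2.2 for the constraints of $P$ and for $\delta$. Put $s=\zeta/4$, and take a tiny $\omega_0\le s/(4N)$. For $u,w\in\mathbb R^N$, consider the system
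$$\begin{aligned}
&u_j^2-2\omega^4\le0,\qquad w_j^2-2\omega^6\le0&&\text{for all }j,\\
&u_j^2+w_j^2\pm(w_j-\omega u_j)-s\omega^3\le0&&\text{for all }j,\\
&|u|^2+\omega\,a\cdot u-\omega^3(b+s)\le0&&\text{for each constraint }a\cdot x\le b,\\
&u_j^2+w_k^2-\omega w_k-s\omega^4\le0&&\text{for each constraint }x_j^2\le x_k.
\end{aligned}$$

The linear coefficients $\pm1$ are the second coordinates of $z(\pm1)$. Every other linear or constant coefficient $t$ is a circuit number with $|t|\le\omega$. Replace it by $t/(1+t^2/4)$, which is the second coordinate of $z(t/2)$. This is a relative change of at most $\omega^2$. By Lemma 4.2 and the two claims, the modified system is expressed exactly by round inequalities.

Put $U=u/\omega^2$ and $V=w/\omega^3$. The first line bounds $U_j^2$ and $V_j^2$ by numbers in $[1,2]$. In particular $|u_1|\le1$. Divide the other three lines by $\omega^3$, $\omega^3$ and $\omega^4$ respectively. They become
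$$\pm(V_j-U_j)\le s,\qquad a\cdot U-b\le s,\qquad U_j^2-V_k\le s,$$
up to error terms of absolute value at most $4N\omega\le s$.

So every solution $x$ of $P$ gives a solution $U=V=x$. Conversely, in any solution, $U$ violates each constraint of $P$ by at most $4s=\zeta$. By Lemma 2.2, $P$ is then feasible and $U_1\ge\operatorname{val}(P)-\delta$. ∎

## F Proof of Lemma 4.4

*Proof.* Let $K$ be a positive multiple of 4 that bounds the absolute values of all linear coefficients, and substitute $x=Kx'$. A term $ax_j^2+bx_j$ becomes $m(x'_j)^2-2tx'_j$, where $m=aK^2$ and $t=-bK/2$. Both are even, and $|t|\le m$. So there are signs $\sigma_1,\dots,\sigma_m$ with sum $t$, and the term equals $\sum_i(x'_j-\sigma_i)^2-m$.

Let $M$ be the largest $m$ that occurs, and give each variable a group of $M$ coordinates. For a quadratic $f$ of $F$ with constant term $e$, put $W_f=W+e-\sum m$, where the sum is over the terms of $f$. We require $W$ to be large enough that every $W_f$ is positive. Add $\max_fW_f$ extra coordinates.

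For each $f$ and each cyclic shift of $\{1,\dots,M\}$, create two flats. In the group of each variable of $f$, both carry its signs, shifted cyclically. On the first $W_f$ extra coordinates, one is all $+1$ and the other is all $-1$. All remaining entries are blank.

The function $R$ is convex. It is invariant under shifting all groups simultaneously, and under negating the extra coordinates. By averaging, some optimal center is constant on each group and zero on the extra coordinates. At a point of this form, with group values $x'$, each flat made from $f$ has squared distance $f(Kx')+W$. Hence $(R^*)^2=W+\min F$. ∎

## G Proof of Theorem 5.1

*Proof.* Problem 3 reduces to problem 2 with $k=3$.

Problem 2 reduces to COMPARISON by bisection. After scaling, the minimum of $R^2$ over a rational box is the value of a program. Start with the bounding box, split a longest side, and keep a half whose minimum is no larger than that of the other half. The box always contains an optimal center. After polynomially many steps its diameter is at most $2^{-k}R^*$.

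It remains to reduce COMPARISON to problem 3. We use a version of the tight instance from Appendix B. The *chain* of length $m\ge2$ with outputs $t_1,\dots,t_K$ has further coordinates $y_0,\dots,y_m$, and consists of the flats
$$\{y_0=\pm4,\ y_1=0\},\quad\{y_k=4,\ y_{k+1}=0\}\ \ (1\le k<m),\quad\{y_m=4,\ t_j=0\}\ \ (1\le j\le K).$$
For this family, $\Gamma(y,t)=R(y,t)^2-16$ is a round function. Let $\gamma(t)=\min_y\Gamma(y,t)$.

**Claim G.1.** *The function $\gamma$ is convex, $\gamma(0)=0$, and $\gamma(t)>0$ for $t\ne0$. If $\|t\|_\infty\le2$, then $\gamma(t)\le2^{-2^m}$.*

Partial minimization preserves convexity. The first two flats give $\Gamma\ge0$, and equality forces $y_0,y_1,\dots,y_m,t$ to vanish in turn. For the upper bound, take $y_0=0$ and $y_k=4\cdot4^{-2^{m-k}}$. Then $y_m=1$ and $y_{k+1}^2=4y_k$, so all flats except the first two are within distance 4. Hence $\Gamma=y_1^2=16\cdot4^{-2^m}\le2^{-2^m}$. This proves the claim.

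**Claim G.2.** *From feasible programs $P,P'$ one can construct families $\mathcal L,\mathcal L'$ with observed entries $\pm1$ and different radii, such that $R^*(\mathcal L)<R^*(\mathcal L')$ if and only if $\operatorname{val}(P)\le\operatorname{val}(P')$.*

By Fact 2.1, choose a tiny $\delta_0$ such that the two values are equal or differ by at least $\delta_0$. Using a new variable, change the objective to $(x_1+2)/4$ in $P$, and to $(x_1+2+\delta_0/2)/4$ in $P'$. The new values $v,v'$ lie in $[1/4,1]$ and differ by at least $4\delta$, where $\delta=\delta_0/32$. Moreover, $v<v'$ exactly when the answer is yes.

Apply Lemma 4.3 to both programs with this $\delta$ and a common $\omega$, obtaining $F$ and $F'$. Let $\zeta$ satisfy Lemma 2.2 for both functions, with accuracy $\omega^2\delta$ in the variable $u_1$. Take a chain with one output and $2^{-2^m}\le\zeta$. By Claim G.1, its function $\gamma$ is strictly increasing on $[0,\infty)$.

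Let $G=\max(F,\Gamma(y,u_1))$, and define $G'$ likewise. Minimizing $u_1$ over $\{F\le0\}$ shows that $\min G\le\gamma(\omega^2v)\le\zeta$. A minimizer of $G$ therefore has $F\le\zeta$, and so it has $u_1\ge\omega^2(v-2\delta)>0$. Thus
$$\gamma\big(\omega^2(v-2\delta)\big)\le\min G\le\gamma(\omega^2v).$$
The same holds for $G'$ and $v'$. Hence $\min G$ and $\min G'$ are different, and are ordered as $v$ and $v'$ are. Lemma 4.4, with a common $W$, completes the proof of the claim.

Let $\rho$ and $\rho'$ be the squared radii of $\mathcal L$ and $\mathcal L'$. By Fact 2.1, we can choose a new polynomial length $m$ with $2^{-2^m}\le|\rho-\rho'|$.

The final instance has the coordinates of $\mathcal L$, separate coordinates for $\mathcal L'$, and two blocks $y,y'\in\mathbb R^{m+1}$. Let $K$ be the total number of these, and add $K$ further coordinates $o_1,\dots,o_K$. Take two chains with $K$ outputs, both scaled by $K$. Place the first on $(y,o)$, translated so that its output entries are $+K$. Place the second on $(y',o)$, with output entries $-K$.

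For each flat of $\mathcal L$ and each flat of the first chain, include the flat that has the entries of both. Do the same for $\mathcal L'$ and the second chain. We have $d=2K$, and all entries are integers of absolute value at most $2d$.

Squared distances add over disjoint sets of coordinates. So minimizing $R^2$ over all coordinates except $o$ gives
$$16K^2+\max\big\{\rho+K^2\gamma(o/K-\mathbf 1),\ \ \rho'+K^2\gamma(o/K+\mathbf 1)\big\}.$$
Since $K$ grows only linearly with $m$, we may increase $m$, keeping it polynomial, so that $K^22^{-2^m}\le|\rho-\rho'|$.

Suppose $\rho>\rho'$. At $o=K\mathbf 1$ the maximum equals $\rho$, and everywhere else its first term exceeds $\rho$. Thus every optimal center has $o=K\mathbf 1$. Symmetrically, if $\rho<\rho'$, every optimal center has $o=-K\mathbf 1$.

Since $\rho,\rho'\le K$, we have $(R^*)^2\le17K^2$. Also $1\le\Delta\le2K$, so
$$\sqrt\Delta R^*/6\le\tfrac{\sqrt{34}}6K^{3/2}<K^{3/2}.$$
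Every optimal center is at distance $K^{3/2}$ from the hyperplane $\sum_jo_j=0$. The sign of $\sum_jo_j$ at any solution of problem 3 therefore decides COMPARISON. ∎

## H Proof of Theorem 6.1

*Proof.* Let $b$ be an integer given by a circuit, and let $t$ be a circuit number that is a positive multiple of $1-b$. Lemma 4.2 gives a spherical circuit with variables $x=(z_1,\dots,z_N)$ and solution $p$, where $|p|^2=N$. One coordinate $p_{\rm out}$ has the sign of $t$. Thus $b>0$ if and only if $p_{\rm out}\le0$. Evaluating the circuit with rounding gives any polynomial number of bits of $p$ in polynomial time.

**Step 1: A positive definite combination.** Let $G_k=D_kz_k-q_k$ and $E_k=|z_k|^2-1$. All of these vanish at $p$. The Jacobian $J$ of $(G_1,\dots,G_N)$ at $p$ is block lower triangular. Its entries are bounded, and its diagonal blocks are $D_kI$ with $D_k\ge1$. So $J^{-1}$ is block lower triangular with entries of size $2^{O(N)}$.

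For $0<\eta<1$, let
$$S=\sum_k\eta^kE_k-\sum_k\theta_k\cdot G_k,$$
where the vectors $\theta_k$ are determined by $\nabla S(p)=0$. By triangularity, only the terms $\eta^jE_j$ with $j\ge k$ contribute to $\theta_k$. Hence $|\theta_k|\le2^{O(N)}\eta^k$.

Write $h=x-p$, with blocks $h_k$, and put $\|h\|_\eta^2=\sum_k\eta^k|h_k|^2$. Since $S$ and its gradient vanish at $p$, it is a quadratic form in $h$. Each quadratic monomial of $G_k$ involves blocks $i<k$ and $j\le k$, and for these $|h_i||h_j|\le\eta^{1/2-k}\|h\|_\eta^2$. Therefore
$$S\ge\big(1-2^{O(N)}\sqrt\eta\big)\|h\|_\eta^2.$$
Fix $\eta=2^{-CN}$, with a large enough integer constant $C$, so that $S\ge\frac12\eta^N|h|^2$.

**Step 2: One square per equation.** Add a symmetric matrix $Y$ of variables. Let $X$ consist of $x$ and the entries $Y_{ij}$ with $i\le j$, and let $X^*=(p,pp^{\mathsf T})$. The following functions vanish at $X^*$.

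- The functions $x_i^2-Y_{ii}$ and $(x_i+x_j)^2-Y_{ii}-2Y_{ij}-Y_{jj}$ for $i<j$. Call them $g_1,\dots,g_s$. Each $g_i$ is $(a_i\cdot X)^2$ plus a linear function, with $|a_i|^2\le2$.
- The affine functions $\ell_j$ obtained from the $E_k$ and from the coordinates of the $G_k$ by replacing each quadratic monomial by the corresponding entry of $Y$.
- The function $Z=\|Y\|_F^2-N^2$.

The span of the $g_i$ and $\ell_j$ contains all entries of $Y-xx^{\mathsf T}$. It therefore also contains $S$ and $|x|^2-N$. Put $\nu=\eta^N/(8N)$ and
$$T=S+\nu\big(Z-2\langle pp^{\mathsf T},Y-xx^{\mathsf T}\rangle-2N(|x|^2-N)\big).$$
Expanding gives
$$T=S+\nu\big(\|Y-pp^{\mathsf T}\|_F^2+2(p\cdot h)^2-2N|h|^2\big)\ \ge\ \nu|X-X^*|^2,$$
with $T(X^*)=0$. Moreover,
$$T=\nu Z+\sum_i\alpha_ig_i+\sum_j\beta_j\ell_j$$
for some real coefficients. The squares $(a_i\cdot X)^2$ are a basis of the quadratic forms in $x$, so the $\alpha_i$ can be read off from the quadratic part of $T$. By the bound on $J^{-1}$, polynomially many bits of them can be computed from polynomially many bits of $p$.

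**Step 3: Rounding.** Let $\kappa=\nu/(2s)$. Compute rationals $\tilde\alpha_i$ such that
$$\lambda_i:=(\tilde\alpha_i-\alpha_i)/\kappa^2\in[0,\,1/(2s)].$$
The rational quadratic $Q=\nu Z+\sum_i\tilde\alpha_ig_i$ vanishes at $X^*$. Because we rounded upward, the matrix $H$ of its quadratic part satisfies $H\succeq\nu I$. Hence $H-\kappa^2\sum_ia_ia_i^{\mathsf T}$ is positive definite.

Write this last matrix as $B^{\mathsf T}B$, with $B$ rational and of full column rank. This can be done in polynomial time by an $LDL^{\mathsf T}$ factorization. Indeed, a positive rational $u/v=uv/v^2$ is a sum of polynomially many rational squares, by the binary expansion of $uv$.

Use new coordinates $c=(c',c'')$ and the linear embedding $\Phi$ given by $c'_i=\kappa\,a_i\cdot X$ and $c''=BX$. Then $|\Phi(X)|^2=X^{\mathsf T}HX$. A rational left inverse of $B$ expresses every affine function of $X$ in terms of $c''$ alone. So $Q$ and $\kappa^2g_i$ extend from the image of $\Phi$ to the whole space as
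$$\hat Q=|c|^2+\text{affine}(c''),\qquad\hat g_i=(c'_i)^2+\text{affine}(c'').$$

Let $A=\Phi(\{X:\text{all }\ell_j(X)=0\})$ and $c^*=\Phi(X^*)\in A$. Let $e(c)$ be $c$ minus its orthogonal projection to $A$, which is a rational affine map. On $A$, the strictly convex function $\hat T=\hat Q-\sum_i\lambda_i\hat g_i$ agrees with $T$. Hence $v=\nabla\hat T(c^*)$ is orthogonal to $A$.

All coordinates of $X^*$ lie in $[-1,1]$, so we can compute a positive integer $M\ge2\|v\|_1$ with polynomially many bits. Consider the functions
$$\hat Q,\qquad\hat Q-\hat g_i\quad(1\le i\le s),\qquad\hat Q\pm Me_j\quad(\text{all }j).\tag{1}$$
They all vanish at $c^*$. Since $\sum_i\lambda_i\le\frac12$ and $\|v\|_1/M\le\frac12$, the function $\hat T-v\cdot e$ is a convex combination of them. It is strictly convex, and it vanishes together with its gradient at $c^*$. Therefore $c^*$ is the only point at which all the functions (1) are nonpositive.

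Add the function $\hat Q+x_{\rm out}$, with $x_{\rm out}$ written in terms of $c''$. Let $F$ be the maximum of this function and those in (1). Then $\min F\le0$ if and only if $p_{\rm out}\le0$.

**Step 4: The lines.** The function $\hat Q-\hat g_i$ does not involve $c'_i$, and it has coefficient 1 on every other square. Each remaining function has quadratic part $|c|^2$. So every function in $F$ has the form $\operatorname{dist}(c,l)^2+k_l$, where $l$ is a rational point or axis-parallel line and $k_l$ is rational.

Choose a positive integer $r$ with $r^2+k_l>0$ for all $l$. As in Step 3, write $r^2+k_l=|w_l|^2$, for rational vectors $w_l$ padded with zeros to a common dimension. Replace $l$ by $l\times\{w_l\}$ and $l\times\{-w_l\}$. By symmetry it is optimal to set the new coordinates to zero, so
$$(R^*)^2=r^2+\min F.$$

Finally, add one more coordinate, which is blank for the points and zero for the lines. This makes every flat an axis-parallel line and does not change $R^*$. We conclude that $R^*\le r$ if and only if $b>0$. ∎
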